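\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gdim}{G_{\mathrm{dim}}}
\newcommand{\Ggen}{G_{\mathrm{gen}}}

\title{The size of aggregation-invariant bidding languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-markets scale well when bids come from a parametric family of homothetic preferences that is closed under aggregation. We determine how many parameters such a language needs. Consumers have CES preferences over $n$ goods with a common elasticity other than one (linear and Leontief included), and each bid depends only on the bidder's own preference. A language is judged by Nash welfare in the worst market and the worst equilibrium. For weights in $\{0,1\}$ and $d\geq n^2$, the best language generated by $d$ preferences guarantees a fraction $\Theta(\min\{1,(\ln d)/n\})$ of the optimum, and the best language of dimension $d$ guarantees $\Theta(\min\{1,(\ln d)^2/n\})$. A constant fraction thus takes $e^{\Theta(n)}$ generators but only $e^{\Theta(\sqrt n)}$ dimensions. If weights are unrestricted, no finite-dimensional language guarantees more than the fraction $1/n$ obtained by ignoring preferences.
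\end{abstract}

\section{Introduction}

How much can the participants of a large market be allowed to say about their preferences if the market is to treat them as one consumer? A pseudo-market hands out budgets of artificial money, collects reported preferences, or bids, and implements a competitive equilibrium. \citet{SU} show that homothetic preferences aggregate through averaging of logarithmic expenditure functions, and they draw a lesson for design. If every bid is an aggregate of $d$ fixed preferences, then $m$ bids collapse into one in $O(md)$ operations, and only a one-consumer equilibrium remains to be found. They put forward such finitely generated domains as bidding languages for scalable mechanisms. They do not analyze what is lost when true preferences lie outside the language.

In this paper, we compute the best possible welfare guarantee up to a constant factor for CES consumers who either want a good or do not. The answer limits how far the proposal can be taken. It also shows that finitely generated domains are far from the best way to carry it out.

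\medskip
The main observation is that the linearity that makes bids easy to add up also makes a consumer's bundle linear in her bid. Tabulate the amount of a good received, with a row for each true preference and a column for each market. A language of dimension $d$ produces a table of rank at most $d$. A language with $d$ generators produces a table of non-negative rank at most $d$, which is a much stronger restriction. For any common elasticity of substitution $\sigma\neq1$, we obtain three results.

\begin{enumerate}[label=(\roman*)]
\item \emph{Hard markets.} We construct a random market with weights in $\{0,1\}$ in which every language of dimension $d$ has equilibria attaining, on average, only $O(\ln^2(nd)/n)$ of the maximal Nash welfare. For languages with $d$ generators, the bound is $O(\ln(nd)/n)$. Dividing all goods in proportion to budgets already guarantees $1/n$. Hence polynomially many parameters improve the guarantee by a factor of at most $O(\ln^2n)$.

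\item \emph{Concise languages.} Both bounds are tight for $d\geq n^2$ whenever they are below one. In particular, for weights from a fixed finite set, $e^{O(\sqrt n)}$ dimensions give every consumer 99\% of her best affordable utility at all prices, while finitely generated languages need $e^{\Omega(n)}$ generators. Our bids are formal aggregates of consumers who each want $O(\sqrt n)$ goods and some of whom have \emph{negative} incomes. The incomes are chosen so that the aggregate is still a rational preference.

\item \emph{Unrestricted weights.} If weights can be arbitrary, the best guarantee of a finite-dimensional language is exactly $1/n$.
\end{enumerate}

The negative results are worst-case statements. They assume that a bid is a function of the bidder's own preference, although this function may be strategic and tailored to the distribution of markets. They allow an unfavorable choice of equilibrium when the bids admit several. The markets in~(i) have exponentially many types of consumers and very unequal supplies.

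\subsection{Related literature}

The closest paper is \citet[Section~4.3]{SU}, which builds on \citet{Eis} and supplies the notions of invariant and finitely generated domains. We are not aware of earlier results on the best welfare guarantee of such languages.

The exponents $n$ and $\sqrt n$ are familiar from the set disjointness problem, and we do not claim them as new. The former is its randomized communication complexity \citep{KS92,R92}. The latter is its quantum complexity \citep{R03,AA} and goes back to polynomial approximation of the OR function \citep{NS}. \citet{KlS} deduce that a linear space approximating all disjunctions has dimension $e^{\Omega(\sqrt n)}$, and \citet{KMSY} discuss the resulting gap between approximate rank and approximate non-negative rank. Our Lemma~\ref{lm_two} adapts the method of \citet{R03} and invokes the corruption lemma of \citet{R92} in the form due to \citet{BFPS}.

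Two obstacles separate these results from ours. First, a language need not approximate anything to achieve high welfare, as equilibrium prices may correct its errors. We therefore have to build a population that defeats this correction. Second, a low-degree approximation to a logarithmic expenditure function is usually not a valid bid, since it need not be monotone or concave. To obtain valid bids, we use a computation from the Poisson rounding scheme of \citet{DRY} and the sampling of monomials from \citet{BS}. Negative bids subject to a validity condition also appear in product-mix auctions \citep{BGKL}, where they add expressive power. Here they save parameters.

Communication complexity has been used to bound the performance of auctions by \citet{NSe} and \citet{Rou}. In our setting, a true preference takes only $n$ bits to report, and even a whole random utility model can be summarized in about $n^2$ bits; see \citet{CGK}. The exponential cost comes from insisting that bids aggregate linearly. Uncertainty matters too. Under complete information, Nash equilibria of the trading post game, whose bids amount to Cobb-Douglas preferences, achieve a constant fraction of the maximal Nash welfare \citep{BGM}.

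\section{Preliminaries}

\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$ and use bold letters for bundles, prices, and weights. The indicator vector of $T\subset[n]$ is $\vec 1_T$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\paragraph{Preferences and demand.} A homothetic preference over $n$ goods is given by a non-zero, continuous, concave, non-decreasing utility $u\colon\R_+^n\to\R_+$ that is homogeneous of degree one. Its expenditure function $E(\vec p)=\inf\{\langle\vec p,\vec x\rangle\colon u(\vec x)\geq1\}$ has the same properties. Every positive, concave, homogeneous function on $\R_{++}^n$ extends to an expenditure function. We have
\begin{equation}\label{eq_duality}
\langle\vec p,\vec x\rangle\geq E(\vec p)\,u(\vec x)\qquad\text{and}\qquad u(\vec x)=\inf_{\vec p\in\R^n_{++}}\frac{\langle\vec p,\vec x\rangle}{E(\vec p)}.
\end{equation}
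A bundle $\vec x$ is demanded with budget $b>0$ at prices $\vec p\in\R^n_+$ if and only if $\langle\vec p,\vec x\rangle=E(\vec p)u(\vec x)=b$. At points of differentiability, the demand is $b\,\nabla\ln E(\vec p)$ and the share of the budget spent on good $i$ is $s_i=\partial\ln E/\partial\ln p_i$. Goods are substitutes if each $s_i$ is non-decreasing in the other prices, and complements if it is non-increasing.

\paragraph{CES preferences.} Fix an elasticity $\sigma\in[0,\infty]$, $\sigma\neq1$. A non-zero vector of weights $\vec a\in\R_+^n$ with support $S$ defines
$$u_{\vec a}(\vec x)=\Big(\sum_{i\in S}(a_ix_i)^{\frac{\sigma-1}{\sigma}}\Big)^{\frac{\sigma}{\sigma-1}},\qquad E_{\vec a}(\vec p)=\Big(\sum_{i\in S}(p_i/a_i)^{1-\sigma}\Big)^{\frac1{1-\sigma}}.$$
The limits $\sigma=\infty$ and $\sigma=0$ give the linear utility $\sum_ia_ix_i$ and the Leontief utility $\min_{i\in S}a_ix_i$. Let $\D_\sigma(A)$ be the set of these preferences with all non-zero weights in $A\subset\R_{++}$. Preferences in $\D_\sigma=\D_\sigma(\{1\})$ are called \emph{dichotomous}. We write $\vec a|T$ for $\vec a$ with the weights outside $T$ set to zero.

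\paragraph{Aggregation.} Consider consumers $k=1,\ldots,m$ with budgets $b_k>0$, and put $B=\sum_kb_k$ and $\beta_k=b_k/B$. Their total demand is that of a single consumer with $\ln E=\sum_k\beta_k\ln E_k$ \citep[Theorem~1]{SU}. A domain, i.e., a set of preferences, is \emph{invariant} if it is closed under this operation. Logarithmic expenditure functions that differ by a constant are identified.

\paragraph{Fisher markets.} A market consists of finitely many consumers and a supply $\vec X\in\R_{++}^n$. An equilibrium allocation is a collection of bundles $\vec x_k$ that sum to $\vec X$ and are demanded at common prices $\vec p\in\R_+^n$. The Nash welfare of an allocation is $\prod_ku_k(\vec x_k)^{\beta_k}$. Equilibria maximize it over all allocations of $\vec X$ \citep{Eis}.

\section{Bidding languages}

\begin{definition}
A \emph{language} $\B$ is an invariant domain of homothetic preferences. Its \emph{dimension} is the dimension of the linear span of its logarithmic expenditure functions. It has $d$ \emph{generators} if it is the set of all aggregates of some $d$ preferences.
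\end{definition}

Bids need not be CES. A language with $d$ generators has dimension at most $d$, but a language of small dimension may need many generators, just as a polytope of small dimension may have many vertices. Fast aggregation relies on the dimension alone: in coordinates, the aggregate bid is an average of $m$ vectors from $\R^d$.

Suppose that true preferences belong to a domain $\D$. A \emph{bidding rule} is an arbitrary map from $\D$ to $\B$. An \emph{outcome} of a market is an equilibrium allocation for the bids. Its \emph{efficiency} is its Nash welfare divided by the maximal Nash welfare, both computed with the true utilities.

\begin{definition}
The \emph{guarantee} of $\B$ on $\D$ is the supremum over bidding rules of the infimum of efficiency over all markets with preferences from $\D$ and all their outcomes. We denote by $\Gdim(\D,d)$ the supremum of guarantees of languages of dimension at most $d$, and by $\Ggen(\D,d)$ that of languages with at most $d$ generators.
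\end{definition}

\begin{example}[ignoring preferences]\label{ex_trivial}
Let $\B$ contain only the Cobb-Douglas preference with equal shares. The outcome is the proportional split $\vec x_k=\beta_k\vec X$. We check in Section~\ref{sec_cover} that its efficiency is at least $1/n$ for any homothetic preferences.
\end{example}

Our main result describes how fast one can improve on this benchmark.

\begin{theorem}\label{th_main}
There are absolute constants $c,C>0$ such that, for all $\sigma\neq1$, $n\geq2$, and $d\geq n^2$,
\begin{align*}
c\cdot\min\Big\{1,\frac{\ln d}{n}\Big\}&\leq\Ggen(\D_\sigma,d)\leq C\cdot\frac{\ln d}{n},\\
c\cdot\min\Big\{1,\frac{(\ln d)^2}{n}\Big\}&\leq\Gdim(\D_\sigma,d)\leq C\cdot\frac{(\ln d)^2}{n}.
\end{align*}
\end{theorem}

The left inequalities are proved in Section~\ref{sec_concise} and the right ones in Section~\ref{sec_hard}. The excluded case $\sigma=1$ is a true exception, since Cobb-Douglas preferences themselves form a language with $n$ generators. Some restriction on weights is also needed.

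\begin{proposition}\label{prop_unrestricted}
For all $\sigma\neq1$, $n\geq2$, and finite $d\geq1$, we have $\Gdim\big(\D_\sigma(\R_{++}),d\big)=1/n$.
\end{proposition}

The proof is in Appendix~\ref{app_unrestricted}. It uses a Ramsey argument to find $n$ consumers who submit nearly the same bid although, at a suitable supply, each of them needs a different good.

\section{Concise languages}\label{sec_concise}

\subsection{Covering a preference by a bid}\label{sec_cover}

\begin{definition}
A bid with expenditure function $\hat E$ \emph{$\kappa$-covers} a preference with expenditure function $E$, where $\kappa\in(0,1]$, if $\ln\hat E-\kappa\ln E$ is non-decreasing on $\R^n_{++}$.
\end{definition}

In terms of expenditure shares, this says $\hat s_i\geq\kappa s_i$: the bid buys at least a fraction $\kappa$ of the desired amount of each good.

\begin{lemma}\label{lm_cover}
If each consumer's bid $\kappa$-covers her preference, then in every outcome she gets at least a fraction $\kappa$ of the highest true utility she can afford, and the efficiency is at least $\kappa$.
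\end{lemma}

\begin{proof}
Let $\vec x$ be demanded by the bid with unit budget at $\vec p\in\R^n_+$. Take $\vec p'\in\R^n_{++}$ and $t>0$. By~\eqref{eq_duality}, $\hat E(\vec p+t\vec p')\leq\hat E(\vec p)(1+t\langle\vec p',\vec x\rangle)$. Covering, continuity, and superadditivity of $E$ give
$$\hat E(\vec p+t\vec p')\,E(\vec p)^\kappa\geq\hat E(\vec p)\,E(\vec p+t\vec p')^\kappa\geq\hat E(\vec p)\big(E(\vec p)+tE(\vec p')\big)^\kappa.$$
As $\hat E(\vec p)>0$, we get $E(\vec p)>0$ and $1+t\langle\vec p',\vec x\rangle\geq(1+tE(\vec p')/E(\vec p))^\kappa$. Letting $t\to0$ yields $\langle\vec p',\vec x\rangle\geq\kappa E(\vec p')/E(\vec p)$, so $u(\vec x)\geq\kappa/E(\vec p)$ by~\eqref{eq_duality}. This is the first claim. For an outcome $(\vec x_k)$ and any allocation $(\vec x'_k)$, the inequality of means now gives
$$\prod_k\Big(\frac{u_k(\vec x_k')}{u_k(\vec x_k)}\Big)^{\beta_k}\leq\sum_k\beta_k\frac{\langle\vec p,\vec x'_k\rangle}{\kappa\,b_k}=\frac{\langle\vec p,\vec X\rangle}{\kappa B}=\frac1\kappa.$$
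\end{proof}

Since no expenditure share exceeds one, the bid of Example~\ref{ex_trivial} $1/n$-covers every preference. This proves the claim made there.

\subsection{Aggregation with negative incomes}

A natural way to save parameters is to split a consumer into agents, each responsible for a small set $T$ of goods and holding a share $\beta_T$ of her budget. If the sets have at most $D$ elements, then the agents responsible for some good jointly hold at most $D/n$ of the budget. This bound disappears if we let $\beta_T$ take both signs. The difficulty is to keep the aggregate rational.

\begin{definition}
Real numbers $\beta_T$ indexed by non-empty $T\subset[n]$ are \emph{$\kappa$-admissible} if $\sum_T\beta_T\leq1$, if $\sum_{T\ni i}\beta_T\geq\kappa$ for each good $i$, and if, for each $R\subset[n]$, the matrix
$$Q^R=\sum_{T\colon T\cap R=\emptyset}\beta_T\,\vec 1_T\vec 1_T^{\top}$$
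is positive semidefinite and has non-negative entries.
\end{definition}

\begin{proposition}\label{prop_signed}
Let $(\beta_T)$ be $\kappa$-admissible with $\kappa\in(0,1]$, let $\vec a$ have support $S$, and put $r(S)=\sum_{T\cap S\neq\emptyset}\beta_T$. For any $\sigma\neq1$, the formula
\begin{equation}\label{eq_bid}
\ln\hat E_{\vec a}=\frac1{r(S)}\sum_{T\colon T\cap S\neq\emptyset}\beta_T\ln E_{\vec a|T}
\end{equation}
defines a homothetic preference that $\kappa$-covers $E_{\vec a}$. Under this preference, goods are substitutes if $\sigma>1$ and complements if $\sigma<1$.
\end{proposition}

\begin{proof}
Since $r(R\cup\{i\})-r(R)=Q^R_{ii}\geq0$, we have $\kappa\leq r(S)\leq1$. The function $\hat E_{\vec a}$ is positive and homogeneous on $\R^n_{++}$. Assume first that $\sigma<\infty$. Put $z_i=(p_i/a_i)^{1-\sigma}$ for $i\in S$ and $z(T)=\sum_{i\in T\cap S}z_i$. Then
$$\ln\hat E_{\vec a}=\frac{\Psi(\vec z)}{(1-\sigma)\,r(S)},\qquad\text{where}\quad\Psi(\vec z)=\sum_{T\cap S\neq\emptyset}\beta_T\ln z(T).$$
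Let $R_t\subset S$ contain each $i$ independently with probability $1-e^{-tz_i}$, so that $\Pr(T\cap R_t=\emptyset)=e^{-tz(T)}$. For $i,j\in S$,
\begin{align*}
\frac{\partial\Psi}{\partial z_i}&=\sum_{T\ni i}\frac{\beta_T}{z(T)}=\int_0^\infty\Ex\big[Q^{R_t}_{ii}\big]\dd t\geq\kappa\int_0^\infty\Pr(R_t=\emptyset)\dd t=\frac{\kappa}{z(S)},\\
\frac{\partial^2\Psi}{\partial z_i\partial z_j}&=-\sum_{T\ni i,j}\frac{\beta_T}{z(T)^2}=-\int_0^\infty t\,\Ex\big[Q^{R_t}_{ij}\big]\dd t.
\end{align*}
Thus $\Psi$ is increasing and concave, with non-positive cross derivatives. The elasticities of $\hat E_{\vec a}$ satisfy
$$\hat s_i=\frac{z_i}{r(S)}\frac{\partial\Psi}{\partial z_i}\geq\kappa\frac{z_i}{z(S)}=\kappa s_i,\qquad\frac{\partial\hat s_i}{\partial\ln p_j}=\frac{(1-\sigma)z_iz_j}{r(S)}\frac{\partial^2\Psi}{\partial z_i\partial z_j}\quad(j\neq i).$$
This gives covering and the signs of cross-price effects.

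It remains to check that $\hat E_{\vec a}$ is concave. A positive homogeneous quasi-concave function is concave, so concavity of $\ln\hat E_{\vec a}$ suffices. For $\sigma<1$, it holds because each $z_i$ is concave in $p_i$. For $\sigma>1$, the Hessian of $\ln\hat E_{\vec a}$ in log prices has non-negative off-diagonal entries and zero row sums, hence is negative semidefinite. A concave non-decreasing function of log prices is concave in prices.

The case $\sigma=\infty$ follows by a pointwise limit. Such a limit preserves concavity, covering, and substitutability, which is supermodularity of $\ln\hat E_{\vec a}$.
\end{proof}

\begin{lemma}\label{lm_sparse}
For $n\geq1$ and $\varepsilon\in(0,1/2]$, there are an integer $D\leq C\sqrt n\ln(1/\varepsilon)$ and $(1-\varepsilon)$-admissible numbers $\beta_T$ that vanish except on at most $C^D$ sets, each of size at most $D$.
\end{lemma}

We prove the lemma in Appendix~\ref{app_sparse}. To see where $\sqrt n$ comes from, take a linear consumer who values all goods and let $\beta_T$ depend only on $|T|$. The bid~\eqref{eq_bid} then ranks goods by value per dollar and spends a fixed share on each rank. With sets of size at most $D$, this share is a polynomial of degree less than $D$ in the rank. A non-negative decreasing polynomial of this degree can put most of its mass on the top $O(n/D^2)$ ranks.

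\begin{theorem}\label{th_concise}
Let $\sigma\neq1$ and $\varepsilon\in(0,1/2]$, and let $A$ have $L$ elements. There is a language of dimension at most
$$(L+1)^{C\sqrt n\ln(1/\varepsilon)}$$
in which every preference from $\D_\sigma(A)$ is $(1-\varepsilon)$-covered by some bid. All bids treat goods as substitutes if $\sigma>1$ and as complements if $\sigma<1$.
\end{theorem}

\begin{proof}
Take $(\beta_T)$ from Lemma~\ref{lm_sparse}, and let the language consist of all aggregates of the bids~\eqref{eq_bid}. It lies in the span of the functions $\ln E_{\vec a|T}$ with $\beta_T\neq0$, and there are at most $C^D(L+1)^D$ of them. The other claims follow from Proposition~\ref{prop_signed}.
\end{proof}

\subsection{Trading welfare for size}

Smaller languages are obtained by treating blocks of goods separately.

\begin{proof}[Proof of the left inequalities in Theorem~\ref{th_main}]
Given $n_0\in[n]$, split the goods into $\lceil n/n_0\rceil\leq2n/n_0$ blocks of size at most $n_0$. For each block $I$ that meets the support of $\vec a$, take a bid over the goods in $I$ that $\kappa$-covers $E_{\vec a|I}$. Let the consumer submit the aggregate of these bids with equal weights. Removing goods from a CES preference raises the shares of the remaining ones, so $\sum_I\ln E_{\vec a|I}-\ln E_{\vec a}$ is non-decreasing. Hence the submitted bid $\kappa n_0/(2n)$-covers $E_{\vec a}$, and Lemma~\ref{lm_cover} applies.

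Using $E_{\vec a|I}$ itself in each block gives $\kappa=1$ with at most $n2^{n_0}$ generators. Using Theorem~\ref{th_concise} gives $\kappa=1/2$ with dimension at most $n2^{C\sqrt{n_0}}$. In each case, take the largest $n_0\leq n$ for which this number is at most $d$. Since $d/n\geq\sqrt d$, we get $n_0\geq c\min\{n,\ln d\}$ and $n_0\geq c\min\{n,(\ln d)^2\}$, respectively. If there is no such $n_0$, then $d\leq C$ and Example~\ref{ex_trivial} suffices.
\end{proof}

\section{Hard markets}\label{sec_hard}

The next result implies the right inequalities in Theorem~\ref{th_main}. It is stronger because the distribution of markets is fixed before the language and the bidding rule are chosen.

\begin{theorem}\label{th_hard}
For all $\sigma\neq1$, $n\geq2$, and $d\geq1$, there is a random market with preferences from $\D_\sigma$ and the following property. For every language of dimension at most $d$ and every bidding rule, one can select an outcome in each realization so that the expected efficiency is at most $C\ln^2(nd)/n$. For languages with at most $d$ generators, there is such a random market with the bound $C\ln(nd)/n$.
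\end{theorem}

\begin{corollary}
Fix $\sigma\neq1$, $H\geq1$, and $\kappa\in(0,1)$. As $n\to\infty$, the least dimension of a language with guarantee at least $\kappa$ on $\D_\sigma([1,H])$ is $e^{\Theta(\sqrt n)}$. The least number of generators is $e^{\Theta(n)}$.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{th_hard}. For sufficiency, round weights down to powers of $1+\varepsilon$, where $(1-\varepsilon)/(1+\varepsilon)\geq\kappa$ and $\varepsilon\le 1/2$. This changes utilities by a factor of at most $1+\varepsilon$ and leaves a number $L$ of possible weights that is independent of $n$. Now use Theorem~\ref{th_concise}, or take all the rounded preferences as generators, and apply Lemma~\ref{lm_cover}.
\end{proof}

The corollary has a consequence for identification. \citet[Section~5.4]{SU} tie the recovery of a population from its demand to the domain being a simplex. A simplex language of dimension $d$ has $d$ generators. Thus, for large $n$, the most concise languages with a given guarantee cannot be simplices.

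Below we describe the ingredients of the proof of Theorem~\ref{th_hard} and the market itself. The proof is completed in Appendix~\ref{app_hard}.

\subsection{Linear outcomes and decisive goods}

Let $\Theta$ be the finite set of true preferences, or types, present in a market. Write their bids as
$$\ln\hat E_\theta=\sum_{l=1}^dt_l(\theta)f_l,$$
where $f_1,\ldots,f_d$ are logarithmic expenditure functions. Let $V\subset\R^\Theta$ be the linear span of $t_1,\ldots,t_d$. In the case of generators, all $t_l$ are non-negative, and we instead let $V$ be the convex cone that they generate.

\begin{lemma}\label{lm_linear}
There is an outcome in which a consumer of type $\theta$ with budget $b$ receives $b\,\vec x(\theta)$ and, for every good $i$, the function $\theta\mapsto x_i(\theta)$ belongs to $V$.
\end{lemma}

If equilibrium prices are positive and all $f_l$ are differentiable there, this is just the formula $\vec x(\theta)=\sum_lt_l(\theta)\nabla f_l(\vec p)$. Appendix~\ref{app_linear} deals with ties and zero prices. This lemma is the only place where we select among equilibria.

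To treat all elasticities at once, we use supplies at which a single good determines a consumer's utility. Call a good $i$ in the support $S$ of $\vec a$ \emph{$\tau$-decisive} if every other $j\in S$ satisfies $a_jX_j\leq\tau a_iX_i$ when $\sigma>1$, or $a_jX_j\geq a_iX_i/\tau$ when $\sigma<1$. For $\tau\in(0,1)$, we put $M=1/\tau$ if $\sigma>1$ and $M=\tau$ if $\sigma<1$.

\begin{lemma}\label{lm_decisive}
Let good $i$ be $\tau$-decisive for $\vec a$, let $Y\geq1$, and write $\vec x=(y_1X_1,\ldots,y_nX_n)$. The ratio $u_{\vec a}(\vec x)/(a_iX_i)$ is at most $y_i+o(1)$ for $\vec y\in[0,Y]^n$ and at least $y_i-o(1)$ for $\vec y\in[1/Y,Y]^n$. Here $o(1)$ depends only on $\sigma,n,Y,\tau$ and vanishes as $\tau\to0$.
\end{lemma}

\begin{proof}
Put $\rho=1-1/\sigma$ and $y^*=(y_i^\rho+n(\tau Y)^{|\rho|})^{1/\rho}$. For $\sigma>1$, the ratio lies between $y_i$ and $y^*$. For $\sigma<1$, it is at most $y_i$, and on $[1/Y,Y]^n$ it is at least $y^*$, understood as $\min\{y_i,1/(\tau Y)\}$ if $\sigma=0$.
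\end{proof}

\subsection{Two inequalities for tables of low rank}

Let $\theta,h\in[3]^K$. We call $j$ a \emph{match} if $\theta_j=h_j$. A distribution of the set of matches defines a distribution of $(\theta,h)$: draw the set, and then draw the pair uniformly among those with exactly these matches. Both $\theta$ and $h$ are then uniform on $[3]^K$. We write $\Ex_v$ for the expectation when each $j$ is a match independently with probability $v$, and $\Ex_*$ when there is exactly one match, placed uniformly.

A non-negative function $F(\theta,h)$ has \emph{size} at most $W$ if it is a finite sum $\sum_lw_l\,\varphi_l(\theta)\,g_l(h)$ with $w_l\geq0$, $\sum_lw_l\leq W$, and $|\varphi_l|,|g_l|\leq1$. It has \emph{positive size} at most $W$ if, in addition, $\varphi_l,g_l\geq0$. Fixing some of the coordinates $(\theta_j,h_j)$ preserves both properties.

\begin{lemma}\label{lm_two}
For $n\geq2$ and $W\geq1$, there are a positive integer $\Lambda\leq C\ln^2(nW)$ and a probability measure $\nu$ on $[0,1]$ such that, for every $K\geq\Lambda$ and every $F\geq0$ of size at most $W$,
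\begin{align}
\Ex_0F&\leq\Lambda\int v\,\Ex_vF\dd\nu(v)+\frac1n,\label{eq_A}\\
\Ex_0F&\leq2\,\Ex_*F+\frac\Lambda K\int\Ex_vF\dd\nu(v)+\frac1n.\label{eq_B}
\end{align}
For functions of positive size at most $W$, the same holds for some $\nu$ and $\Lambda\leq C\ln(nW)$.
\end{lemma}

Both inequalities say that $F$ cannot be large on pairs without matches unless it is also large on pairs with matches. The proof is in Appendix~\ref{app_two}.

\subsection{A chain of crowding groups}\label{sec_market}

Take $\Lambda$ and $\nu$ from the relevant case of Lemma~\ref{lm_two} with $W=nd^2$, and put $N_q=2^{q+1}\Lambda$. If $n<24\Lambda$, Theorem~\ref{th_hard} is trivial. Otherwise, let $\ell\geq1$ be the largest integer with $3N_{\ell+1}\leq n$, so that
\begin{equation}\label{eq_ell}
12\Lambda/n\leq2^{-\ell}<24\Lambda/n.
\end{equation}

\paragraph{Goods and types.} Form $N=N_1+\ldots+N_\ell$ triples of goods $(j,1),(j,2),(j,3)$, $j\in[N]$, and divide the triples into \emph{tiers} of sizes $N_1,\ldots,N_\ell$. Nobody wants the remaining goods. A type $\theta\in[3]^N$ is the dichotomous preference that wants the goods $(j,\theta_j)$, one from each triple.

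\paragraph{Supply.} The state $h\in[3]^N$ is uniformly random and marks the goods $(j,h_j)$. A marked good in tier $q$ has supply $M^{\ell+1-q}$, and every other good has supply $1$. The parameter $\tau$ defining $M$ is small and depends only on $\sigma$, $n$, and $d$. A match between $\theta$ and $h$ is a marked good that the consumer wants.

\paragraph{Population.} Call a tier \emph{mixed} if we draw $v\sim\nu$ for it and then make each of its triples a match independently with probability $v$. Define two families of distributions of matches, both independent across tiers:
\begin{itemize}
\item under $\Gamma_q$, tiers $1,\ldots,q-1$ have no matches, and all later tiers are mixed;
\item under $\Phi_q$, tiers $1,\ldots,q-1$ have no matches, tier $q$ has a single uniformly placed match $J$, and all later tiers are mixed.
\end{itemize}
In state $h$, group $q=1,\ldots,\ell$ has total budget $N_q$, spread over types according to the conditional distribution of $\theta$ given $h$ under $\Phi_q$. There are also two background groups with budget $N_0$ each. One is spread in the same way according to $\Gamma_1$, and the other uniformly over all types. The total budget is $B=N_{\ell+1}$. A consumer with budget $b$ can be read as a mass $b$ of identical consumers with equal incomes.

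\medskip
For a member of group $q$, the good $(J,h_J)$ is decisive. The members who share a given $J$ have total budget one, and we could simply give this good to them. But the previous group also wants many marked goods of tier $q$, although they hardly affect its utility. Lemma~\ref{lm_two} implies that a small language cannot serve group $q$ without letting these consumers crowd it out. With only two groups, the gains of one would offset part of the losses of the other. In the chain, each group crowds out the next, so that almost all of the budget belongs to consumers who lose.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lm_sparse}}\label{app_sparse}

For any numbers $\beta_T$, put $w(R)=\sum_{T\cap R=\emptyset}\beta_T$. Then $\sum_T\beta_T=w(\emptyset)$ and $\sum_{T\ni i}\beta_T=w(\emptyset)-w(\{i\})$. The rows and columns of $Q^R$ indexed by $R$ vanish, and inclusion-exclusion gives
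\begin{equation}\label{eq_Qw}
Q^R_{ij}=w(R)-w(R\cup\{i\})-w(R\cup\{j\})+w(R\cup\{i,j\}).
\end{equation}
We first make $w$ a polynomial in $|R|$ that satisfies all requirements with slack. Then we thin out the sets by sampling.

\paragraph{The polynomial.} Put $\omega=\lceil3\sqrt n\rceil$ and $k=2+\lceil\log_3(72/\varepsilon)\rceil$. The Fej\'er kernel defines a polynomial $\phi$ of degree $\omega-1$ by
$$\phi(\sin^2\alpha)=\frac{\sin^2(\omega\alpha)}{\omega^2\sin^2\alpha}.$$
On $(0,1]$ we have $0\leq\phi(t)\leq1/(\omega^2t)$. If $\alpha\in[0,\pi/2]$ and $\sin\alpha\leq1/\omega$, then $\omega\alpha\leq\pi/2$ and $\sin(\omega\alpha)\geq\frac2\pi\omega\sin\alpha$. Hence $\phi\geq4/\pi^2>1/3$ on $[0,\omega^{-2}]$. Define
$$g_0(v)=\frac{\int_v^1(t-v)\,\phi(t)^k\dd t}{\int_0^1t\,\phi(t)^k\dd t}.$$
This is a polynomial of degree $D=k(\omega-1)+2\leq C\sqrt n\ln(1/\varepsilon)$. It is convex and non-increasing on $[0,1]$, with $g_0(0)=1$, $g_0(1)=0$, and
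$$g_0(1/n)\leq\frac{\omega^{-2k}n^{k-2}}{3^{-k}\omega^{-4}/2}=18\Big(\frac{3n}{\omega^2}\Big)^{k-2}\leq\frac\varepsilon4.$$
Put $g(v)=(1-\frac\varepsilon2)g_0(v)+\frac\varepsilon8\big((1-v)+(1-v)^2\big)$ and $\lambda_j=g(\frac jn)-g(\frac{j+1}n)$ for $j=0,\ldots,n-1$. As $g'\leq-\varepsilon/8$ and $g''\geq\varepsilon/4$ on $[0,1]$, we obtain
\begin{equation}\label{eq_slack}
g(0)=1-\frac\varepsilon4,\qquad\lambda_0\geq1-\frac{3\varepsilon}4,\qquad\lambda_j\geq\frac{\varepsilon}{8n},\qquad\lambda_j-\lambda_{j+1}\geq\frac{\varepsilon}{4n^2}.
\end{equation}

\paragraph{Symmetric incomes.} Since $g(1)=0$, we can write $g(1-z)=\sum_{j=1}^D\alpha_jz^j$. Bernstein's growth lemma states that a polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $\max|\zeta\pm\sqrt{\zeta^2-1}|^D$ at any complex $\zeta$. With $\zeta=2z-1$, it gives $|g(1-z)|\leq7^D$ for $|z|=1$. By Cauchy's estimate, $\sum_j|\alpha_j|\leq D\,7^D\leq14^D$.

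Let $T_j$ be the set of values of $j$ independent uniform draws from $[n]$, and put $\bar\beta_T=\sum_j\alpha_j\Pr(T_j=T)$. These numbers vanish for $|T|>D$, and $U=\sum_T|\bar\beta_T|\leq14^D$. Because $\Pr(T_j\cap R=\emptyset)=(1-|R|/n)^j$, the corresponding function is $\bar w(R)=g(|R|/n)$.

Let $|R|=j<n$. By~\eqref{eq_Qw}, the block of $\bar Q^R$ indexed by $[n]\setminus R$ has diagonal entries $\lambda_j$ and off-diagonal entries, if any, $\lambda_j-\lambda_{j+1}$. By~\eqref{eq_slack}, its entries are at least $\varepsilon/(8n^2)$ and its eigenvalues are at least $\varepsilon/(8n)$.

\paragraph{Sampling.} Put $\eta=\varepsilon/(32n^2)$ and $K=\lceil2(n+1)U^2/\eta^2\rceil$. Since $\ln(n/\varepsilon)\leq CD$, we have $K\leq C^D$. Draw $K$ sets independently with probabilities $|\bar\beta_T|/U$. Let $\beta_T$ be the number of times $T$ is drawn, multiplied by $\mathrm{sign}(\bar\beta_T)\,U/K$. Each $w(R)$ is an average of $K$ independent variables in $[-U,U]$ with mean $\bar w(R)$. By Hoeffding's inequality, the probability that $|w(R)-\bar w(R)|>\eta$ for some $R$ is at most $2^n\cdot2e^{-(n+1)}<1$.

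Fix a draw with $|w-\bar w|\leq\eta$. By~\eqref{eq_Qw}, each block changes by at most $4\eta=\varepsilon/(8n^2)$ in each entry, and so by at most $\varepsilon/(8n)$ in operator norm. Thus every $Q^R$ is positive semidefinite with non-negative entries. Finally, $w(\emptyset)\leq g(0)+\eta\leq1$ and $w(\emptyset)-w(\{i\})\geq\lambda_0-2\eta\geq1-\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lm_linear}}\label{app_linear}

The set $V$ is a closed convex cone in both cases. It contains non-negative constants, as homogeneity implies $\sum_lt_l=1$. Let $b_\theta>0$ be the total budget of type $\theta$, and put $f=\sum_\theta b_\theta\ln\hat E_\theta$. Let $\Omega\subset\R_{++}^n$ be the set of prices where all $f_l$ are differentiable. It has full measure. For $\vec p\in\Omega$, each coordinate of the unit-budget demand $\sum_lt_l(\theta)\nabla f_l(\vec p)$ belongs to $V$, since $\nabla f_l\geq0$.

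For $\varepsilon>0$, the concave function $f(\vec p)+\varepsilon\sum_i\ln p_i-\langle\vec p,\vec X\rangle$ tends to $-\infty$ at the boundary of the orthant and at infinity. It therefore has a maximizer $\vec p^\varepsilon\in\R^n_{++}$, and $(X_i-\varepsilon/p^\varepsilon_i)_i$ is a supergradient of $f$ there. Every such supergradient is a convex combination of limits of $\nabla f$ along sequences in $\Omega$ converging to $\vec p^\varepsilon$ \citep[Theorems~25.5 and~25.6]{Roc}. Passing to subsequences, we can assume that the demands of all types converge as well. Taking the same convex combination of their limits, we get bundles $\vec x^\varepsilon(\theta)$ that are demanded at $\vec p^\varepsilon$ with unit budget, have coordinates in $V$, and satisfy
$$\sum_\theta b_\theta\,\vec x^\varepsilon(\theta)\leq\vec X,\qquad\langle\vec p^\varepsilon,\vec X\rangle=B+n\varepsilon.$$

These relations bound the bundles and the prices, so there is a limit point $(\vec x,\vec p)$ as $\varepsilon\to0$. By continuity of utilities and expenditure functions, each $\vec x(\theta)$ is demanded at $\vec p$. The leftover $\vec X'=\vec X-\sum_\theta b_\theta\vec x(\theta)\geq0$ satisfies $\langle\vec p,\vec X'\rangle=0$. Adding $\vec X'/B$ to every $\vec x(\theta)$ keeps the bundles demanded, keeps their coordinates in $V$, and clears the market. \qed

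\subsection{Proof of Lemma~\ref{lm_two}}\label{app_two}

\paragraph{Functions of bounded size.} Let $D$ be the least positive integer such that $\xi=W2^{-D}$ satisfies $6D^2\xi\leq1/n$. Then $D\leq C\ln(nW)$. Put $\Lambda=3D^2$.

By Markov's inequality, a polynomial $Q$ of degree at most $D$ satisfies $|Q'(0)|\leq\Lambda\max_{[0,2/3]}|Q|$. The Hahn-Banach and Riesz theorems represent the functional $Q\mapsto Q'(0)$ by a signed measure on $[0,2/3]$ of total variation at most $\Lambda$. Let $\nu$ be its absolute value, normalized to have mass one. Then
\begin{equation}\label{eq_markov}
|Q'(0)|\leq\Lambda\int|Q|\dd\nu\qquad\text{whenever }\deg Q\leq D.
\end{equation}

Put $P(v)=\Ex_vF$, which is non-negative on $[0,1]$. Under $\Ex_v$, the coordinates are independent. The transition matrix from $h_j$ to $\theta_j$ has $v$ on the diagonal and $(1-v)/2$ off it. It fixes constants and multiplies mean-zero functions by $\rho=(3v-1)/2$. Its $K$-th tensor power thus acts as $\rho^i$, $i=0,\ldots,K$, on mutually orthogonal subspaces that do not depend on $v$. Expanding $\varphi_l$ and $g_l$ over these subspaces and using the Cauchy-Schwarz inequality, we get
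$$P(v)=\sum_i\alpha_i\rho^i\qquad\text{with}\qquad\sum_i|\alpha_i|\leq W.$$
Let $\bar P$ be the sum of the terms with $i<D$. On $[0,2/3]$ we have $|\rho|\leq1/2$. Hence $|P-\bar P|\leq\xi$ there, and $|P'(0)-\bar P'(0)|\leq3D\xi$.

Applying~\eqref{eq_markov} to $v\bar P(v)$ gives $P(0)\leq\Lambda\int vP(v)\dd\nu+(\Lambda+1)\xi$, which implies~\eqref{eq_A}. Applying it to $\bar P$ gives $|P'(0)|\leq\Lambda\int P\dd\nu+(\Lambda+3D)\xi$. Conditioning on the number of matches shows that $P'(0)=K(\Ex_*F-\Ex_0F)$, and~\eqref{eq_B} follows.

\paragraph{Functions of bounded positive size.} We use the following special case of the corruption lemma.

\begin{theorem*}[\citealp{R92}; \citealp{BFPS}, Lemma~4 with $\epsilon=1/2$]
Let $D\equiv3\pmod4$, and let $I,I'$ be independent uniformly random subsets of $[D]$ of size $(D+1)/4$. For all functions $\varphi,g$ with values in $[0,1]$,
$$\Ex\big[\varphi(I)g(I')\,\big|\,I\cap I'=\emptyset\big]\leq2\,\Ex\big[\varphi(I)g(I')\,\big|\,|I\cap I'|=1\big]+C2^{-cD}.$$
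\end{theorem*}

Take the least such $D$ for which $W$ times the error term is at most $1/n$. Then $D\leq C\ln(nW)$. Put $\Lambda=2D$, and let $\nu$ be the point mass at $1/D$.

Give each coordinate $j\in[K]$ a label $L_j\in\{0,1,\ldots,D\}$ and, independently, a uniformly random permutation $\pi_j$ of $[3]$. Set $\theta_j=\pi_j(3)$ if $L_j\in I$ and $\theta_j=\pi_j(1)$ otherwise. Set $h_j=\pi_j(3)$ if $L_j\in I'$ and $h_j=\pi_j(2)$ otherwise. Then $j$ is a match exactly when $L_j\in I\cap I'$. Given the sets and labels, $(\theta,h)$ is uniform among the pairs with these matches.

Given the labels and permutations, $\theta$ depends only on $I$ and $h$ only on $I'$. So we can apply the theorem to each term of $F$ and then average. If the labels are independent and uniform on $[D]$, we obtain $\Ex_0F\leq2\,\Ex_{1/D}F+1/n$, which is~\eqref{eq_A}. If the labels $1,\ldots,D$ are placed on $D$ distinct uniformly random coordinates and all other labels are $0$, we obtain $\Ex_0F\leq2\,\Ex_*F+1/n$, which implies~\eqref{eq_B}. \qed

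\subsection{Proof of Theorem~\ref{th_hard}}\label{app_hard}

Consider the market of Section~\ref{sec_market}, and fix a language and a bidding rule. All types in $\Theta=[3]^N$ are present in every state, and the set $V$ does not depend on the state. In each state $h$, select an outcome from Lemma~\ref{lm_linear}. Let $y_j(\theta,h)$ be the fraction of the supply of the marked good $(j,h_j)$ that type $\theta$ receives per unit of budget. Then $y_j(\cdot,h)\in V$ and $y_j\geq0$.

Let $\|\cdot\|$ denote the mean absolute value under the uniform distribution on $\Theta$. No group receives more than the whole supply. Hence, for all $j$, $q$, and $h$,
\begin{equation}\label{eq_clearing}
\Ex_{\Phi_q}y_j\leq\frac1{N_q},\qquad\Ex_{\Gamma_1}y_j\leq\frac1{N_0},\qquad\|y_j(\cdot,h)\|\leq1.
\end{equation}

\paragraph{Removing exceptional types.} There are functions $\psi_l$ on $\Theta$, at most $d$ in number and with $\|\psi_l\|=1$, such that
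$$y_j(\theta,h)=\sum_l\psi_l(\theta)\,g_{l,j}(h),\qquad|g_{l,j}(h)|\leq\|y_j(\cdot,h)\|\leq1.$$
If $V$ is a linear space, take an Auerbach basis, i.e., a basis of unit vectors whose coordinate functionals have norm one. Every finite-dimensional normed space has one. In the case of generators, take $\psi_l=t_l/\|t_l\|$ for non-zero $t_l$, and then $\psi_l$ and $g_{l,j}$ are non-negative.

Put $\Theta_0=\{\theta\colon\sum_l|\psi_l(\theta)|\leq nd\}$. A uniform $\theta$ lies outside $\Theta_0$ with probability at most $1/n$. Let $F_j$ equal $y_j$ for $\theta\in\Theta_0$ and zero otherwise. Then $0\leq F_j\leq y_j$, and $F_j$ has size at most $nd^2=W$. In the case of generators, it has positive size at most $W$.

\paragraph{Moving along the chain.} The distributions $\Gamma_{q+1}$, $\Phi_q$, and $\Gamma_q$ are products over tiers and agree outside tier $q$. On tier $q$, they correspond to $\Ex_0$, $\Ex_*$, and $\int\Ex_v\dd\nu$. Fix the coordinates outside this tier, apply~\eqref{eq_B} with $K=N_q\geq4\Lambda$, and average. By~\eqref{eq_clearing}, for every $j\in[N]$,
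$$\Ex_{\Gamma_{q+1}}F_j\leq\frac2{N_q}+\frac14\,\Ex_{\Gamma_q}F_j+\frac1n.$$
As $N_{q+1}=2N_q\leq n$, the numbers $\gamma_q=N_q\,\Ex_{\Gamma_q}F_j$ satisfy $\gamma_{q+1}\leq5+\gamma_q/2$. Since $\gamma_1\leq2$ by~\eqref{eq_clearing}, induction gives
\begin{equation}\label{eq_gamma}
\Ex_{\Gamma_q}F_j\leq10/N_q.
\end{equation}

Now let $j$ belong to tier $q$. Fix the coordinates outside this tier, and fix a common value of $\theta_j=h_j$. Apply~\eqref{eq_A} to the other $N_q-1\geq\Lambda$ coordinates of the tier, and average. The factor $v$ in~\eqref{eq_A} is the probability that $j$ is a match under $\Ex_v$. Together with~\eqref{eq_gamma}, this yields
$$\Ex_{\Phi_q}[F_j\mid J=j]\leq\Lambda\,\Ex_{\Gamma_q}\big[F_j\cdot1_{\{\theta_j=h_j\}}\big]+\frac1n\leq5\cdot2^{-q}+\frac1n.$$
Under $\Phi_q$, the type $\theta$ is uniform, so $y_J=F_J$ with probability at least $1-1/n$. Using~\eqref{eq_ell}, we conclude that
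\begin{equation}\label{eq_share}
\Ex_{\Phi_q}\min\{1,y_J\}\leq5\cdot2^{-q}+\frac2n\leq6\cdot2^{-q}.
\end{equation}

\paragraph{A better allocation.} Divide the supply into thirds. Allocate the first third as in the outcome and the second in proportion to budgets. From the last third, give each marked good $(j,h_j)$ of tier $q$ to the members of group $q$ with $J=j$, in proportion to their budgets, which sum to one. Allocate the rest in proportion to budgets. For each consumer, let $\varrho$ be her utility in the outcome divided by her utility in this allocation.

Everyone has $\varrho\leq3$. A member of group $q$ now receives at least a fraction $(y_J+1)/3$ of her $\tau$-decisive good per unit of budget. Each type has total budget at least $3^{-N}$. So, in both allocations, all fractions of supply per unit of budget are at most $Y=3^N+3B$, and in the new allocation they are at least $1/Y$. The number $Y$ does not depend on the language, the rule, or $\tau$. By Lemma~\ref{lm_decisive}, we can fix $\tau$ in advance so that
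$$\varrho\leq\frac{3y_J}{1+y_J}+2^{-\ell}\leq3\min\{1,y_J\}+2^{-\ell}$$
in groups $1,\ldots,\ell$. Then~\eqref{eq_share} gives $\Ex_{\Phi_q}\varrho\leq19\cdot2^{-q}$.

The efficiency in state $h$ is at most the budget-weighted geometric mean of $\varrho$. Apply the inequality of means within each group, and then H\"older's inequality to the expectation over $h$. The expected efficiency is at most
$$3^{2N_0/B}\prod_{q=1}^\ell\big(19\cdot2^{-q}\big)^{N_q/B}\leq19\cdot2^{-\sum_qqN_q/B}.$$
Here $\sum_qqN_q/B=2^{-\ell-1}\sum_{q=1}^\ell q2^q\geq\ell-1$. By~\eqref{eq_ell}, the expected efficiency is at most $38\cdot2^{-\ell}\leq C\Lambda/n$. The bounds on $\Lambda$ in Lemma~\ref{lm_two} give both claims of the theorem. \qed

\subsection{Proof of Proposition~\ref{prop_unrestricted}}\label{app_unrestricted}

Example~\ref{ex_trivial} gives the guarantee $1/n$. For the converse, fix a finite-dimensional language, a bidding rule, and $\delta\in(0,1/2)$. Normalize bids by $\hat E(1,\ldots,1)=1$. Decreasing $d$ if necessary, choose types $\theta_1,\ldots,\theta_d$ whose logarithmic expenditure functions, as bid, form a basis of the span of all those used by the rule. Let $\vec t(\theta)\in\R^d$ be the coordinates of the bid of type $\theta$ in this basis.

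Each coordinate is a linear combination of the values of $\ln\hat E_\theta$ at finitely many fixed prices. Monotonicity and homogeneity give $|\ln\hat E_\theta(\vec p)|\leq\max_i|\ln p_i|$. So the range of $\vec t$ is bounded, and we can partition it into finitely many cells of $\ell_1$-diameter at most $\delta^2$.

Take a small $\tau$ and the corresponding $M$. Color each $\vec z\in\mathbb Z^n$ by the cell of the type with weights $(M^{z_1},\ldots,M^{z_n})$. Gallai's theorem \citep[see][]{GRS} states that, for any finite coloring of $\mathbb Z^n$ and any finite $P\subset\mathbb Z^n$, some set $\vec z+\lambda P$ with integer $\lambda\geq1$ is monochromatic. Apply it to the standard basis $\vec e_1,\ldots,\vec e_n$.

Consider the market with supply $X_i=M^{-z_i}$ and the following consumers. Consumer $j\in[n]$ has budget $1$ and the type corresponding to $\vec z+\lambda\vec e_j$, so good $j$ is $\tau$-decisive for her. In addition, each of the types $\theta_1,\ldots,\theta_d$ enters with budget $\delta$.

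Take an outcome from Lemma~\ref{lm_linear}, and let $y_i(\theta)=x_i(\theta)/X_i$. Since $y_i\in V$, we have $y_i(\theta)=\sum_lt_l(\theta)\,y_i(\theta_l)$, and feasibility gives $0\leq y_i(\theta_l)\leq1/\delta$. Thus the fractions of any good received by consumers $1,\ldots,n$ differ by at most $\delta$. As these fractions sum to at most one, each is at most $1/n+\delta$.

Compare the outcome with the following allocation. A fraction $\delta$ of the supply is divided as in the outcome, a fraction $\delta$ in proportion to budgets, and the rest of good $j$ goes to consumer $j$. Lemma~\ref{lm_decisive} applies with $Y$ depending only on $n$, $d$, and $\delta$. The efficiency is therefore at most
$$\Big(\frac{1/n+\delta}{1-2\delta}+o(1)\Big)^{\frac n{n+d\delta}}\cdot\Big(\frac1\delta\Big)^{\frac{d\delta}{n+d\delta}}.$$
Letting $\tau\to0$ and then $\delta\to0$, we obtain $1/n$. \qed

\end{document}
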